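# Covariance-Preserving Stability of Multicriteria Quadratic Boolean Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multicriteria Boolean problem in $n$ variables with mean–variance criteria, whose quadratic and linear coefficients are perturbed in Hölder's norm $l_p$. We ask how much the stability radius of the Pareto set can grow when the covariance matrices must stay positive semidefinite. The largest gain has order $n^{1/p^*}$, where $p^*$ is the conjugate exponent. If the first solution to enter the Pareto set under unrestricted perturbations has a bounded number of ones, the largest gain is bounded independently of $n$ if and only if $p^*$ is an integer or infinity. For every other $p$ it grows polynomially, and for $2\le p<\infty$ its exact order is $n^{(p-2)/p^2}$. The examples come from Ramanujan graphs and finite hyperbolic quadrics.

**Keywords:** Boolean programming, Pareto set, stability radius, covariance matrix, Hölder's norms, Hadamard powers

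## 1 Introduction

The stability radius of a discrete problem is the level of error in the data below which no new optimal solution can appear. It has been studied for linear criteria [1–4] and for quadratic ones [5, 6]. Emelichev and Nikulin [5] bound the radius of the Pareto set of a quadratic Boolean problem from both sides, in arbitrary Hölder's norms. One of their motivating examples is the Boolean version of Markowitz's model [7].

In that model the matrices are covariance matrices, whereas the perturbations in [5] may make them indefinite. One may hope for a better stability guarantee by excluding such perturbations. In this paper we find how far this improvement can go. We are not aware of an earlier quantitative comparison of the two radii.

The answer depends on the arithmetic of $p$. Suppose, for example, that the empty portfolio is the first to become efficient. Then nothing is gained when
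$$p\in\{\infty,\ 2,\ 3/2,\ 4/3,\ 5/4,\dots\}\cup\{1\},$$
while for every other $p$ the gain can be a positive power of $n$. We find this power for $p>2$. For the remaining $p\in(1,2)$ we give explicit lower and upper exponents, which do not coincide. We also find the order of the largest gain when only the covariances are uncertain and the empty portfolio is infeasible.

The special role of integers goes back to Schur's product theorem and to FitzGerald and Horn [8]; see also [9, 10]. These works determine which entrywise powers preserve the semidefinite order. Here we need the size of the failure, measured in an entrywise norm, for matrices generated by Boolean vectors. This question is analogous to the Hardy–Littlewood majorant problem [11], where even exponents are special and polynomial failure is known [12, 13], and to its version for Schatten norms [14]. Our examples use the graphs of Marcus, Spielman and Srivastava [15] and the classical geometry of quadrics [16]. The use of parity in the quadric example was suggested by the distribution studied by Poonen and Rains [17].

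## 2 Problem statement and basic definitions

Let $X\subseteq\mathbf E^n=\{0,1\}^n$, $|X|>1$, and $N_m=\{1,\dots,m\}$. On $X$ we minimize the criteria
$$f_k(x)=x^TA_kx+b_k^Tx,\qquad A_k\succeq0,\quad k\in N_m .$$
Here $A\succeq0$ means that $A$ is symmetric and positive semidefinite, and $M\preceq H$ means $H-M\succeq0$. A solution $y$ *dominates* $x$ if $f_k(y)\le f_k(x)$ for all $k$, with at least one strict inequality. Undominated solutions are *efficient*. We always assume that some solution is inefficient.

Fix $p,q\in[1,\infty]$ and write $r=p^*$, so that $1/p+1/r=1$. All matrix norms are entrywise, and $\langle B,M\rangle=\sum_{i,j}B_{ij}M_{ij}$. Hölder's inequality gives $\langle B,M\rangle\le\|B\|_p\|M\|_r$.

A *perturbation* adds a symmetric matrix $B_k$ to $A_k$ and a vector $c_k$ to $b_k$, for each $k\in N_m$. Its norm is
$$\big\|\big(\|B_1\|_p+\|c_1\|_p,\ \dots,\ \|B_m\|_p+\|c_m\|_p\big)\big\|_q .$$
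It is *admissible* if $A_k+B_k\succeq0$ for all $k$.

For an inefficient solution $x$, let $\rho(x)$ be the infimum of the norms of the perturbations that make $x$ efficient. Let $\rho^+(x)$ be the same infimum over admissible perturbations. Taking minima over all inefficient solutions, put
$$\rho=\min_x\rho(x),\qquad \rho^+=\min_x\rho^+(x).$$
Clearly $\rho\le\rho^+$. An inefficient solution with $\rho(x)=\rho$ is called *critical*.

The number $\rho$ is exactly the stability radius of [5] for the matrices $A_k+\operatorname{diag}(b_k)$. Indeed, on $\mathbf E^n$ a pair $(B,c)$ acts as the matrix $B+\operatorname{diag}(c)$, whose norm is at most $\|B\|_p+\|c\|_p$. Conversely, any square matrix acts as its symmetric part, whose norm is no larger.

We call $\rho^+/\rho$ the *gain*. For $0\le s\le n$, let $G_p(n,s)$ be its supremum over all $m$, all $q$, and all problems in $n$ variables that have $\rho>0$ and a critical solution with at most $s$ ones. Thus $G_p(n,n)$ is the largest gain without any restriction on critical solutions.

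We have $G_p(n,s)\ge1$, and $G_p$ is nondecreasing in $s$. It is also nondecreasing in $n$, because a new variable that is fixed at zero and has zero coefficients changes neither radius.

For $r<\infty$ write $r=\ell+\theta$, with $\ell$ an integer and $0\le\theta<1$, and set
$$\tau=\frac{\theta(1-\theta)}{r^2},\qquad \kappa=\frac{2\min\{\theta,1-\theta\}}{r(\ell+1)(\ell+2)} .$$
For $r=\infty$ set $\tau=0$. Note that
$$\tau=\frac{p-2}{p^2}\qquad\text{for } 2\le p<\infty. \tag{1}$$
When $s=0$, we read $s^{1/r}$ as $0$ for every $r$.

## 3 Upper bound on the gain

We first compare entrywise norms in the semidefinite order.

**Lemma 1** *Let $0\preceq M\preceq H$ be $n\times n$ matrices, and let all entries of $M$ be nonnegative. Then $\|M\|_r\le n^\tau\|H\|_r$.*

**Proof.** For $r=\infty$ the claim holds because a positive semidefinite matrix attains its largest absolute entry on the diagonal. Let $r<\infty$.

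Denote the entrywise product by $\circ$. For an integer $h\ge1$, Schur's product theorem gives
$$H^{\circ h}-M^{\circ h}=\sum_{i=0}^{h-1}(H-M)\circ H^{\circ i}\circ M^{\circ(h-1-i)}\succeq0 .$$
Hence, for any positive numbers $u_1,\dots,u_n$,
$$\sum_{i,j}u_iu_jM_{ij}^h\le\sum_{i,j}u_iu_j|H_{ij}|^h. \tag{2}$$
Taking all $u_i=1$ settles the case $\theta=0$, so let $\theta>0$.

Let $R_i$ be the $l_r$ norm of row $i$ of $H$. If $R_i=0$, then row $i$ of $M$ also vanishes and the index can be deleted. So assume that all $R_i>0$, and put $T_{ij}=\sqrt{R_iR_j}$. Then
$$|H_{ij}|\le T_{ij},\qquad T_{ij}^\theta\le\tfrac12\big(R_i^\theta+R_j^\theta\big).$$

Apply (2) with $h=\ell$ and $u_i=R_i^{\theta/2}$. Using the symmetry of $H$, and then Hölder's inequality in each row, we get
$$S_1:=\sum_{i,j}T_{ij}^\theta M_{ij}^\ell\le\sum_iR_i^\theta\sum_j|H_{ij}|^\ell\le n^{1-\ell/r}\sum_iR_i^{\theta+\ell}=n^{\theta/r}\|H\|_r^r .$$
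Next apply (2) with $h=\ell+1$ and $u_i=R_i^{(\theta-1)/2}$:
$$S_2:=\sum_{i,j}T_{ij}^{\theta-1}M_{ij}^{\ell+1}\le\sum_{i,j}\Big(\frac{|H_{ij}|}{T_{ij}}\Big)^{1-\theta}|H_{ij}|^r\le\|H\|_r^r .$$
Since $M_{ij}^r=(T_{ij}^\theta M_{ij}^\ell)^{1-\theta}(T_{ij}^{\theta-1}M_{ij}^{\ell+1})^\theta$, Hölder's inequality yields
$$\|M\|_r^r\le S_1^{1-\theta}S_2^\theta\le n^{\theta(1-\theta)/r}\|H\|_r^r .\qquad\square$$

By duality, every quadratic form has a convex majorant on $\mathbf E^n$ of controlled norm.

**Lemma 2** *For every symmetric $n\times n$ matrix $B$ there exists $C\succeq0$ such that $\|C\|_p\le n^\tau\|B\|_p$ and $z^TCz\ge z^TBz$ for all $z\in\mathbf E^n$.*

**Proof.** The set $K=\{C\succeq0:\ \|C\|_p\le n^\tau\|B\|_p\}$ is convex and compact. By the minimax theorem, it suffices to find, for each convex combination $M$ of the matrices $zz^T$, $z\in\mathbf E^n$, some $C\in K$ with $\langle C,M\rangle\ge\langle B,M\rangle$.

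We may assume $M\ne0$. By Lemma 1, the convex set $\{H:\ H\succeq M\}$ misses the open $l_r$ ball of radius $\delta=n^{-\tau}\|M\|_r$ about the origin. Separating the two sets in the space of symmetric matrices, we obtain a symmetric $C_0$ with
$$\|C_0\|_p=1,\qquad \langle C_0,H\rangle\ge\delta\quad\text{for all }H\succeq M .$$
Taking $H=M+\lambda vv^T$ with $\lambda\to\infty$ shows that $C_0\succeq0$. So $C=n^\tau\|B\|_p\,C_0$ lies in $K$. Taking $H=M$ gives
$$\langle C,M\rangle\ge\|B\|_p\|M\|_r\ge\langle B,M\rangle.\qquad\square$$

**Theorem 1** *For all $p,q\in[1,\infty]$ and $m\in\mathbf N$, every inefficient solution $x$ with $s$ ones satisfies*
$$\rho^+(x)\le\big(n^\tau+2s^{1/r}\big)\rho(x).$$
*In particular, $G_p(n,s)\le n^\tau+2s^{1/r}$.*

**Proof.** Take a perturbation that makes $x$ efficient. As explained in Section 2, we may assume that its linear parts are zero. Let $B$ be one of its $m$ matrices, and let $S=\{i:\ x_i=1\}$.

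Apply Lemma 2 to the principal submatrix of $B$ on the complement of $S$, and extend the result by zeros to a matrix $C\succeq0$. If the complement is empty, take $C=0$. Put
$$h_i=\sum_{j\in S}|B_{ij}|,\qquad c_i=\begin{cases}-2h_i&\text{if } i\in S,\\ \phantom{-}2h_i&\text{if } i\notin S.\end{cases}$$
Hölder's inequality in each row gives $\|c\|_p\le2s^{1/r}\|B\|_p$. Therefore
$$\|C\|_p+\|c\|_p\le\big(n^\tau+2s^{1/r}\big)\|B\|_p. \tag{3}$$

For $y\in\mathbf E^n$ we have $0\le1-y_iy_j\le(1-y_i)+(1-y_j)$. Hence
$$\begin{aligned}y^TBy-x^TBx&=\sum_{i,j\in S}B_{ij}(y_iy_j-1)+2\sum_{i\notin S,\ j\in S}B_{ij}y_iy_j+\sum_{i,j\notin S}B_{ij}y_iy_j\\&\le2\sum_{i\in S}h_i(1-y_i)+2\sum_{i\notin S}h_iy_i+y^TCy\\&=(y^TCy+c^Ty)-(x^TCx+c^Tx).\end{aligned}$$

In every criterion, replace $B$ by the corresponding pair $(C,c)$. The new perturbation is admissible, and none of the perturbed differences $f_k(y)-f_k(x)$ decreases. A solution that dominates $x$ after the replacement would thus have dominated it before. So $x$ is still efficient, and (3) gives the first claim. The second follows by taking $x$ critical. $\square$

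## 4 Lower bounds on the gain

The next lemma turns a family of sets into a problem.

**Lemma 3** *Let $y^1,\dots,y^L\in\mathbf E^\nu$, not necessarily distinct, each have exactly $w\ge1$ ones, and let $M=\sum_iy^i(y^i)^T$. Suppose that $H\succeq M$ and that a symmetric matrix $B$ satisfies $(y^i)^TBy^i\ge1$ for all $i$. Then*
$$G_p(\nu,0)\ge\frac{L}{\|B\|_p\|H\|_r}.$$

**Proof.** Take $m=1$, $X=\{0,y^1,\dots,y^L\}$, $A_1=0$ and $b_1=-(1/w,\dots,1/w)^T$. Every $y^i$ has value $-1$, so $0$ is the only inefficient solution. A perturbation $(C,c)$ makes it efficient exactly when
$$(y^i)^TCy^i+c^Ty^i\ge1\quad\text{for all }i. \tag{4}$$
Thus $0<\rho\le\|B\|_p$.

If $(C,c)$ is admissible, then $C\succeq0$. Summing (4) and using $0\le M_{jj}\le H_{jj}$, we get
$$L\le\langle C,M\rangle+\sum_jc_jM_{jj}\le\langle C,H\rangle+\sum_j|c_j|H_{jj}\le\big(\|C\|_p+\|c\|_p\big)\|H\|_r .$$
Hence $\rho^+\ge L/\|H\|_r$. $\square$

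**Theorem 2** *The following bounds hold for all $n\ge1$.*

*(a) $G_p(n,s)\ge s^{1/r}$ for all $p\in[1,\infty]$ and $1\le s\le n$.*

*(b) $G_p(n,0)\ge n^\tau/8$ for $2\le p<\infty$.*

*(c) If $r$ is finite and not an integer, then $G_p(n,0)\ge\gamma_p\,n^\kappa$, where $\gamma_p>0$ depends only on $p$.*

**Proof.** *Part (a).* Let $x$ have $s$ ones. Take $m=1$, $X=\{0,x\}$, $A_1=0$ and $b_1=x/s$. The only inefficient solution is $x$. The matrix $-xx^T/s^2$ makes it efficient, so $0<\rho\le s^{-2/r}$.

An admissible perturbation $(C,c)$ has $x^TCx\ge0$. It can therefore make $x$ efficient only if $c^Tx\le-1$, which forces $\|c\|_p\ge s^{-1/r}$. Thus $\rho^+/\rho\ge s^{1/r}$.

*Part (b).* Put $w=\lfloor n^{1/p}\rfloor$. If $w\le2$, then $n^\tau<3$ by (1), and the claim follows from $G_p\ge1$. So let $w\ge3$, and choose $\nu=2^iw$ with $n/2<\nu\le n$.

We use the following result of [15, Section 5], obtained there by repeated 2-lifts of $K_{w,w}$. For every $w\ge3$ and $i\ge0$ there is a simple $w$-regular bipartite graph with $2^iw$ vertices on each side whose adjacency eigenvalues, apart from one copy each of $w$ and $-w$, have absolute value at most $2\sqrt{w-1}$.

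Let $y^1,\dots,y^\nu$ be the columns of the biadjacency matrix $W$ of such a graph. The matrix $M=WW^T$ has eigenvalue $w^2$ on the all-ones vector, and its other eigenvalues are at most $4w$. So, with $J$ the all-ones matrix,
$$M\preceq H:=\frac{w^2}{\nu}J+4wI .$$
Since $w\le(2\nu)^{1/p}$, we have
$$\|H\|_r\le w^2\nu^{2/r-1}+4w\nu^{1/r}=w\nu^{1/r}\big(w\nu^{-1/p}+4\big)\le6w\nu^{1/r}.$$

Let $B$ have the entry $w^{-2}$ wherever $M$ has a positive entry, and zeros elsewhere. Then $y^TBy=1$ for each column $y$ of $W$. The matrix $B$ has at most $\nu w^2$ nonzero entries, so $\|B\|_p\le\nu^{1/p}w^{2/p-2}$. Lemma 3, the inequality $w\ge\frac34n^{1/p}$ and (1) give
$$G_p(n,0)\ge\frac{w^{1-2/p}}6\ge\frac{n^\tau}8 .$$

*Part (c).* Put $d=\ell+2$, $D=d(d-1)/2$ and $\eta=\min\{\theta,1-\theta\}$, so that $\kappa=\eta/(rD)$. Let $t\ge3$ be a power of $3$. On $\mathbf F_t^{2d}$ consider the quadratic form
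$$Q(z)=z_1z_2+z_3z_4+\dots+z_{2d-1}z_{2d}.$$
A *generator* is a $d$-dimensional subspace on which $Q$ vanishes. We need three classical facts. The first two describe the dual polar graph $D_d(t)$ [16, Section 9.4], and the third follows from Witt's theorem.

1. For a generator $U$ and $0\le h\le d$, the number of generators $V$ with $\dim(U\cap V)=h$ is $k_h=t^{(d-h)(d-h-1)/2}\binom dh_t$, where $\binom dh_t$ is the Gaussian binomial coefficient.
2. The generators split into two classes, and $U,V$ lie in the same class exactly when $d-\dim(U\cap V)$ is even.
3. The isometries of $Q$ act transitively on the nonzero vectors $z$ with $Q(z)=0$.

Since $t^{h(d-h)}\le\binom dh_t\le4t^{h(d-h)}$, the first fact gives
$$t^{D-h(h-1)/2}\le k_h\le4t^{D-h(h-1)/2}. \tag{5}$$
In particular, the number $\nu$ of generators is at most $4(d+1)t^D$.

Introduce one Boolean variable for each generator. For each of the $L$ nonzero vectors $z$ with $Q(z)=0$, let $y^z\in\mathbf E^\nu$ indicate the generators that contain $z$. By the third fact, all $y^z$ have the same positive number of ones. The matrix $M=\sum_zy^z(y^z)^T$ has entries
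$$M_{UV}=t^{\dim(U\cap V)}-1 .$$

Put $B=L\,M^{\circ(r-1)}/\|M\|_r^r$. Isometries permute the generators and preserve $M$, so $(y^z)^TBy^z$ does not depend on $z$. These $L$ numbers add up to $\langle B,M\rangle=L$, so each equals $1$. Also $\|B\|_p=L/\|M\|_r$, because $(r-1)p=r$.

Let $\Sigma$ be the diagonal matrix with entry $1$ on one class of generators and $-1$ on the other. Put $H=M+\Sigma M\Sigma\succeq M$. Lemma 3 gives
$$G_p(\nu,0)\ge\|M\|_r/\|H\|_r. \tag{6}$$
We have $0\le H_{UV}\le2M_{UV}$ for all $U,V$. By the second fact, $H_{UV}=0$ whenever $\dim(U\cap V)=d-1$.

We now show that these cancelled entries dominate $\|M\|_r$. Put $e(h)=rh-h(h-1)/2$. Then $e(h+1)-e(h)=r-h$. So $e$ increases up to $h=d-1=\ell+1$, and
$$e(d-2)=e(d-1)-\theta,\qquad e(d)=e(d-1)-(1-\theta).$$
Thus $e(h)\le e(d-1)-\eta$ for all $h\ne d-1$. Entries with $h=0$ vanish, so (5) yields
$$\|M\|_r^r\ge\nu\,2^{-r}\,t^{D+e(d-1)},\qquad \|H\|_r^r\le\nu\,4d\,2^r\,t^{D+e(d-1)-\eta}.$$
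By (6),
$$G_p(\nu,0)\ge\tfrac14(4d)^{-1/r}\,t^{\eta/r}.$$

For large $n$, let $t$ be the largest power of $3$ with $4(d+1)t^D\le n$. Then $\nu\le n$ and $t>\frac13\big(n/(4d+4)\big)^{1/D}$, which gives the claim. The finitely many smaller $n$ are covered by $G_p\ge1$ after decreasing $\gamma_p$. $\square$

Combining Theorems 1 and 2, and using $\tau\le1/r$, we obtain the order of the gain up to absolute constants.

**Corollary 1** *For every $p\in[1,\infty]$ we have $n^{1/r}\le G_p(n,n)\le3n^{1/r}$. If $p\ge2$, or if $r\in\mathbf N\cup\{\infty\}$, then for all $0\le s\le n$*
$$\tfrac19\big(n^\tau+s^{1/r}\big)\le G_p(n,s)\le2\big(n^\tau+s^{1/r}\big).$$

The next corollary describes the norms in which the gain is controlled by the size of a critical solution alone.

**Corollary 2** *For $p\in[1,\infty]$ and any fixed $s\ge0$, the following statements are equivalent.*

*(i) The conjugate exponent $p^*$ is an integer or infinity.*

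*(ii) $\rho^+=\rho$ for every problem in which the zero vector is a critical solution.*

*(iii) $G_p(n,s)$ is bounded as $n\to\infty$.*

**Proof.** Under (i) we have $\tau=0$, and Theorem 1 gives (ii) and (iii). If (i) fails, then $\kappa>0$, and $G_p(n,s)\ge G_p(n,0)\to\infty$ by Theorem 2(c). So (ii) and (iii) fail as well. $\square$

For fixed $s$, some values of the growth exponent of $G_p(n,s)$ are listed below. Its exact value remains open when $p^*>2$ is finite and not an integer.

| $p$ | $\infty$ | $4$ | $3$ | $2$ | $5/3$ | $3/2$ | $7/5$ | $4/3$ | $1$ |
|---|---|---|---|---|---|---|---|---|---|
| exponent | $0$ | $\frac18$ | $\frac19$ | $0$ | in $[\frac1{30},\frac1{25}]$ | $0$ | in $[\frac1{70},\frac1{49}]$ | $0$ | $0$ |

The examples in Theorem 2 have a zero covariance matrix and contain the empty portfolio. Neither feature is essential.

- Replacing $(A_1,b_1)$ by $(\varepsilon I,\ b_1-(\varepsilon,\dots,\varepsilon)^T)$ makes the covariance positive definite and leaves the criterion unchanged on $\mathbf E^n$. It preserves $\rho$ and lowers $\rho^+$ by at most $2\varepsilon n^{1/p}$.
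- In Lemma 3 one may append $s$ variables that have zero coefficients and equal one in every solution. This does not increase $\rho$. The new cross terms of a perturbation $(C,c)$ act as a linear term of norm at most $2s^{1/r}\|C\|_p$. So the critical solution now has exactly $s$ ones, and the gain falls by a factor of at most $1+2s^{1/r}$.

## 5 The case of exact linear terms

Suppose now that only the covariances are uncertain. Define $\rho^{++}$ in the same way as $\rho^+$, but with all $c_k=0$. When all $b_k=0$, this is the radius of [5] with the matrices confined to the positive semidefinite cone.

We have $\rho^+\le\rho^{++}$, so the examples of Theorem 2 also give lower bounds on $\rho^{++}/\rho$. The proof of Theorem 1 uses no linear term when $s=0$. Hence the equivalence of (i) and (ii) in Corollary 2 holds for $\rho^{++}$ too. For nonempty portfolios the gain can be larger than before.

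**Theorem 3** *Let $p\in[1,\infty]$ and $n\ge3$. Over all $m$, all $q$, and all problems in $n$ variables with $0\notin X$ and $\rho>0$,*
$$\tfrac13\,n^{2-1/p}\le\sup\frac{\rho^{++}}\rho\le4\,n^{2-1/p}.$$
*The lower bound already holds for $m=1$ and $b_1=0$.*

**Proof.** First we prove the upper bound. Let an inefficient solution $x$ have $s\ge1$ ones, and put $\Pi=I-xx^T/s\succeq0$. Then $x^T\Pi x=0$ and
$$\|\Pi\|_p\le n^{1/p}+s^{2/p-1}\le2n^{1/p}.$$
For $y\in\mathbf E^n\setminus\{0,x\}$ and $h=x^Ty$, either $\|y\|_1>h$ or $1\le h\le s-1$. In both cases
$$y^T\Pi y=(\|y\|_1-h)+\frac{h(s-h)}s\ge\frac12 .$$

Take a perturbation that makes $x$ efficient, with zero linear parts. Its matrix $B_k$ raises each difference $f_k(y)-f_k(x)$ by at most $n^{2/r}\|B_k\|_p$. The matrix $2n^{2/r}\|B_k\|_p\,\Pi$ raises each such difference with $y\in X\setminus\{x\}$ by at least this amount. These matrices therefore form an admissible perturbation that makes $x$ efficient. Its norm is larger by a factor of at most $4n^{2/r+1/p}=4n^{2-1/p}$.

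For the lower bound, put $\nu=n-1$, let $e_1,\dots,e_n$ be the unit vectors, and let $x=e_1+\dots+e_\nu$. Take
$$X=\{e_1,\dots,e_\nu,x\},\qquad A_1=aa^T,\qquad a=x+\lambda e_n,\quad\lambda\ge1 .$$
Each $e_i\in X$ has value $1$, and $x$ has value $\nu^2$. The perturbation $-xx^T$ makes all values zero, so $0<\rho\le\nu^{2/p}$.

Let an admissible matrix $C$ make $x$ efficient. Then
$$C_{ii}\ge\nu^2-1+x^TCx,\qquad i=1,\dots,\nu. \tag{7}$$
The vector $z=x-(\nu/\lambda)e_n$ is orthogonal to $a$, so $z^TCz\ge0$. Expanding this inequality gives $x^TCx\ge-3\nu^2\|C\|_p/\lambda$. Also, some $i\le\nu$ has $C_{ii}\le\nu^{-1/p}\|C\|_p$. By (7),
$$\big(\nu^{-1/p}+3\nu^2/\lambda\big)\|C\|_p\ge\nu^2-1 .$$
Letting $\lambda\to\infty$, we see that the supremum is at least
$$(\nu^2-1)\nu^{-1/p}\ge n(n-2)\,n^{-1/p}\ge\tfrac13\,n^{2-1/p}.\qquad\square$$
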